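# The Glass Ceiling Is in the Encoder: Worst-Case Width of Embedding-Based Classifiers with Sparse Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When each input has at most $s$ of $K$ labels, an embedding of dimension $O(s\log K)$ can represent every label set, provided that the encoder is an arbitrary function. Real encoders consist of a lookup table and a small network. We study how much this costs on the simplest sparse task, in which the labels are the distinct words in a bag of at most $s$ words, and every bag must be classified correctly.

We prove two quadratic lower bounds. First, when $K\ge s^2$, an encoder with one hidden layer needs width $\tilde\Omega(s^2)$. This holds for arbitrary activations if the table has constant precision and the score range is polynomial in the score gap. It also holds for real weights if the embeddings have norm at most one, the activations are 1-Lipschitz and the gap is constant. Second, with random Gaussian label embeddings and $s$ at most a small power of $K$, an encoder of any depth needs dimension $\Omega(s^2\log K)$, unless its shared parameters or individual word embeddings hold $K^{1-o(1)}$ bits.

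We then break the ceiling. With hashed label embeddings, a ReLU encoder of depth $O(1/\epsilon^3)$ solves the task at width $s^{1+\epsilon}\,\mathrm{polylog}\,K$. The same construction reproduces any integer-weight linear classifier with a positive threshold on any finite set of bags that each touch at most $s$ labels.

## 1 Introduction

We consider multi-label classification in which the number of labels $K$ is very large and each input has at most $s$ of them. An embedding-based classifier maps the input $\mathbf x$ to $\phi(\mathbf x)\in\mathbb R^d$ and gives label $y$ the score $\phi(\mathbf x)^\top\mathbf v_y$. A basic question about these models is whether a small $d$ prevents them from doing what a sparse linear classifier does.

Guo et al. [11] argued that it does not. They showed that random label embeddings can fit any sample of $n$ inputs in dimension $O(s\log(Kn))$, and all inputs in dimension $O(s^2\log K)$. They read the gap between these bounds as room for overfitting. Their theorem lets $\phi$ be any function, and they proposed that a neural network should imitate it.

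For arbitrary $\phi$, however, the gap is not real, since $O(s\log(K/s))$ dimensions suffice for all inputs [3, 6]. For linear $\phi$ it is real, since nearly $s^2\log K$ dimensions are necessary [8]. The models used in practice lie between these extremes. They add up word embeddings and pass the sum through a network that is much narrower than $K$. Neither result determines whether such models need linear or quadratic width.

We study this question on the *keyword task*, where label $y$ is relevant exactly when word $y$ occurs in a bag of at most $s$ words. A sparse linear classifier solves it with one weight per label. Any difficulty therefore comes from the embedding architecture.

**Contributions.** All of our results concern correctness on every input.

1. We prove that one hidden layer does not remove the quadratic ceiling when $K\ge s^2$ (Theorem 2.1). One version allows arbitrary activations and output weights, and assumes a quantized table and bounded scores. A second allows real weights, and assumes bounded norms and Lipschitz activations.
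2. We prove that depth does not help if the label embeddings are Gaussian, $s$ is at most a small power of $K$, and the encoder is too small to memorize the label embeddings (Theorem 2.2). The bound $s^2\log K$ is then tight up to a constant factor.
3. We show that depth and structured label embeddings together remove the ceiling (Theorem 3.1). Constant depth gives width $s^{1+\epsilon}\,\mathrm{polylog}\,K$, and depth $O(\log^3 s)$ gives width $s\,\mathrm{polylog}\,K$.

| Encoder | Label embeddings | Size needed | Source |
|---|---|---|---|
| Arbitrary function | Free or Gaussian | dimension $O(s\log(K/s))$ | [3, 6] |
| Linear | Free | dimension $\tilde\Theta(s^2)$ | [8] |
| One hidden layer, quantized or norm-bounded | Free | width $\tilde\Theta(s^2)$ | Theorem 2.1 |
| Any depth, few bits | Gaussian | dimension $\Theta(s^2\log K)$ | Theorem 2.2 |
| Constant-depth ReLU, binary table | Hashed | width $\tilde O(s^{1+\epsilon})$ | Theorem 3.1 |

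Table 1: The keyword task, under the hypotheses of each result. Tildes hide powers of $\log K$.

### 1.1 Related Work

Earlier results can be grouped by what they assume about the encoder and the readout.

**Unrestricted encoders.** Without a margin, $2s+1$ dimensions suffice by a classical polynomial construction [2]. Gaussian vectors work in dimension $O(s\log(K/s))$, because random polytopes are neighborly [6]. Following Weller et al. [17], Bangachev et al. [3] showed that this dimension is necessary and sufficient for the optimal margin $\Theta(s^{-1/2})$. One-probe membership structures [4] are a close relative. These results do not restrict the encoder's access to the embeddings of irrelevant labels.

**Linear encoders.** The closest work is that of Garg, Kleinberg and Peng [8]. For a linear encoder and a linear readout, they prove a lower bound of order $s^2\log(K/s)/\log s$ and an upper bound of $O(s^2\log K)$. They also treat a monotone activation applied *after* the readout. Our hidden layer comes *before* the readout, so the scores are no longer governed by a low-rank linear map of the input. Rank bounds for perturbed identity matrices [1] remain our final tool. The new step is a moment-matching argument that extracts such a matrix from a nonlinear network. A similar quadratic bound is classical for superimposed codes [7], the worst-case form of Bloom filter embeddings [5].

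**Nonlinear computation.** Compressed sensing approaches [12] use $O(s\log K)$ dimensions, but replace the linear readout by a sparse recovery algorithm. Counting gives $\Omega(s)$ dimension bounds for constant-depth readouts [16]. Wikum et al. [18] show that a representable encoder can be hard to learn with statistical queries, whereas we study representability. Our construction borrows isolation, bit tests and peeling from sparse recovery [9, 10], and routing by sorting from parallel algorithms [15].

## 2 Discussion on Encoders of Finite Capacity

An input is a vector $\mathbf x\in\mathbb Z_{\ge0}^D$ of word counts. A *network encoder* first computes $\mathbf U\mathbf x$, where the columns $\mathbf u_a$ of the *table* $\mathbf U$ are word embeddings. It then applies hidden layers and a final affine map to produce $\phi(\mathbf x)\in\mathbb R^d$. Its *depth* is the number of hidden layers. Its *width* is the largest of $d$, the dimension of $\mathbf u_a$, and the sizes of the hidden layers.

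In the keyword task, $D=K$, the inputs are all nonzero $\mathbf x$ with $\|\mathbf x\|_1\le s$, and label $y$ is relevant if $x_y>0$. Words may repeat. Scores $h_y(\mathbf x)$ solve the task with *gap* $\gamma>0$ if
$$h_y(\mathbf x)\ge h_{y'}(\mathbf x)+\gamma$$
for every input $\mathbf x$, every relevant $y$ and every irrelevant $y'$. Prediction by a threshold and prediction by top scores both require a positive gap.

The linear baseline takes $\mathbf u_a=\mathbf v_a$ to be random vectors in $\{\pm d^{-1/2}\}^d$, as in [11]. For $d=O(s^2\log K)$, their pairwise inner products are at most $1/(3s)$ in absolute value with high probability. Relevant labels then score at least $2/3$, and irrelevant labels score in $[-1/3,1/3]$.

### 2.1 The Ceiling for One Hidden Layer

With one hidden layer of width $w$, the scores have the form
$$h_y(\mathbf x)=b_y+\sum_{j=1}^w V_{jy}\,\sigma_j\big((\mathbf U\mathbf x)_j\big).\tag{1}$$
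Hidden biases are absorbed into the activations $\sigma_j$. Linear maps before and after the hidden layer are absorbed into $\mathbf U$ and $\mathbf V$, and the hypotheses below refer to the merged matrices. All proofs are in the supplementary material.

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Let $s\ge2$ and $K\ge s^2$, and suppose that the scores (1) solve the keyword task with gap $\gamma$.*

1. *Suppose that each row of $\mathbf U$ takes at most $q$ distinct values, and that on each input the scores of any two irrelevant labels differ by at most $\Gamma\gamma$, where $\Gamma\ge1$. Then, for arbitrary functions $\sigma_j$ and arbitrary real $\mathbf V$,*
$$w\ \ge\ \frac{c\,s^2\log K}{q\,\log s\,\log^2(2\Gamma)}.$$
2. *Suppose instead that all $\|\mathbf u_a\|_2\le1$, all $\|\mathbf v_y\|_2\le1$, every $\sigma_j$ is 1-Lipschitz, and $\gamma\le1$. Then*
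$$w\ \ge\ \frac{c\,\gamma^2s^2}{\log^6(s/\gamma)}.$$

The linear baseline satisfies both sets of hypotheses, with $q=\Gamma=2$ and $\gamma=1/3$. In either regime, a hidden layer therefore saves at most logarithmic factors over no hidden layer.

Some hypothesis of this kind is necessary. Choose distinct non-integers $t_0,\dots,t_{2s}$, and set $U_{ja}=\log\big((t_j-a)^2\big)$ and $\sigma_j=\exp$. The hidden layer then evaluates $P(t)=\prod_a(t-a)^{2x_a}$ at $2s+1$ points. By interpolation, $-P(y)$ is a linear readout, and it has gap at least one. This example uses unrestricted precision and scores of exponential size.

### 2.2 The Ceiling for Random Label Embeddings

We now allow any architecture and restrict only the information that it holds. A *$b$-bit encoder* has a shared string $\omega_0$ and one string $\omega_a$ per word, each of $b$ bits. It outputs
$$\phi(\mathbf x)=\Phi\big(\mathbf x,\ \omega_0,\ (\omega_a)_{a:x_a>0}\big).$$
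The architecture $\Phi$ is any function fixed in advance. The strings may depend on the label embeddings in any way.

**Theorem 2.2.** *There are absolute constants $c,s_0>0$ with the following property. Fix $\delta\in(0,1/4]$. Suppose that*
$$s_0\le s\le K^{\delta/4},\qquad b\le K^{1-2\delta},\qquad d\le c\,\delta s^2\log K.$$
*Fix any architecture $\Phi$, and draw $\mathbf v_1,\dots,\mathbf v_K$ independently from $N(0,I_d)$. With probability tending to one as $K\to\infty$, no choice of strings makes the scores $\phi(\mathbf x)^\top\mathbf v_y$ solve the keyword task with a positive gap. This holds even on inputs without repeated words.*

For fixed $\delta$ the bound is tight, since the linear baseline also works with Gaussian vectors and a table rounded to $O(\log K)$ bits per entry. For the same label embeddings, an unrestricted encoder needs only $O(s\log K)$ dimensions [6]. That saving depends on knowing the embeddings of the *irrelevant* labels, so that the encoder can steer away from them.

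## 3 Breaking the Ceiling with Depth

The two lower bounds suggest changing both the encoder and the label embeddings. We state the result for a general linear classifier. Let $W\in\mathbb Z^{K\times D}$, let $\theta\ge1$ be an integer, and call $y$ relevant if $(W\mathbf x)_y\ge\theta$. An input *touches* $y$ if $W_{ya}\ne0$ for some word $a$ with $x_a>0$. The keyword task is the case $W=I$, $\theta=1$.

**Theorem 3.1.** *Let $2\le s\le K$, and let $L$ be an integer with $1\le L\le\log_2s$. Let $\mathcal X\subset\mathbb Z_{\ge0}^D$ be a finite set of inputs, each touching at most $s$ labels. There are a ReLU network encoder $\phi$ and label embeddings $\mathbf v_y$ such that:*

1. *The depth is $O(L^3)$, and the width is $O(s^{1+5/L}\log^5K)$.*
2. *For every label, $\|\mathbf v_y\|_2=1$.*
3. *For all $\mathbf x\in\mathcal X$ and all $y$, we have $\big|\phi(\mathbf x)^\top\mathbf v_y-\mathbb I[y\text{ is relevant}]\big|\le\frac13$.*
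4. *For all $\mathbf x\in\mathcal X$, we have $\|\phi(\mathbf x)\|_2=O(s^{1/2+1/(2L)}\log K)$.*
5. *For the keyword task, the table has entries in $\{0,1\}$.*

Together with Theorem 2.1, this gives a depth separation within one model class.

**Corollary 3.2.** *Let $K\ge s^2$ and $\log K=s^{o(1)}$. Consider ReLU encoders whose scores on the keyword task are within $1/3$ of the label indicators. With one hidden layer and a binary $\mathbf U$ in (1), the width must be $\Omega(s^2)$. For each fixed $\epsilon>0$ and all large $s$, a binary table, depth $O(1/\epsilon^3)$ and width $s^{1+\epsilon}$ suffice.*

### 3.1 Hashed Label Embeddings

Each label receives a short fingerprint and one bucket in each of several hash tables. Its embedding holds the fingerprint in those buckets and is zero elsewhere. The encoder writes at most one fingerprint into any bucket, and uses only $L$ of the output tables on any input. An irrelevant label therefore meets at most $L$ foreign fingerprints, however large $s$ is. The encoder does not need to know which irrelevant labels are at risk.

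### 3.2 Peeling

It remains to find a private bucket for every relevant label. For every set of at most $s$ labels, one of our hash functions isolates all but an $s^{-1/L}$ fraction of them. The encoder writes these out, subtracts them from its input, and repeats. Subtraction requires sending data to addresses that depend on the input. This is the step that uses most of the depth.

---

**Algorithm 1** Forward pass of the encoder

1. Compute $\mathbf U\mathbf x$, a collection of hash tables containing the touched labels.
2. **For** $\ell=1,\dots,L$:
   - Mark the buckets that contain exactly one distinct label.
   - Select the table with the most marked buckets.
   - Write the fingerprints of its isolated relevant labels into output block $\ell$.
   - Subtract all of its isolated labels from every table.
3. Return the concatenated output blocks.

---

## 4 Conclusions

The quadratic dimension in the theorem of Guo et al. is unnecessary for the ideal encoder that they analyze. In the worst case, it is nevertheless the right order for quantized or norm-bounded shallow encoders, and for small encoders paired with Gaussian label embeddings. Constant depth and hashed label embeddings bring the exponent arbitrarily close to one.

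Our construction is asymptotic, and we make no claim that gradient descent finds it. The smallest depth that beats $s^2$ remains open. So does the case of one ReLU layer with neither a precision bound nor a norm bound.

# Supplementary Material

## A The Ceiling for One Hidden Layer

We use the following theorem of Alon [1]. If a real $N\times N$ matrix has unit diagonal and off-diagonal entries of absolute value at most $\eta$, where $N^{-1/2}\le\eta\le1/4$, then its rank is $\Omega\big(\log N/(\eta^2\log(1/\eta))\big)$.

*Proof of Theorem 2.1.* Form $N=\lfloor K/2\rfloor\ge s^2/4$ disjoint pairs of labels $(y_i,y_i')$, and put $F_i=h_{y_i}-h_{y_i'}$.

In part 1, $|F_i|\le\Gamma\gamma$ whenever both labels are irrelevant. In part 2, $F_i$ takes both signs and changes by at most $4s$ between any two inputs. So the same bound holds there with $\Gamma=4s/\gamma$. In both cases set
$$\lambda=\log(2\Gamma+2)>1,\qquad \varepsilon=\lambda/s.$$

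We may assume $\varepsilon\le1/8$. Otherwise part 2 follows from $w\ge1$. Part 1 then follows because the columns of $\mathbf U$ must be distinct, which gives $q^w\ge K$ and hence $wq\ge\log K$.

**Two random bags.** Fix $i$, and let $p,p'$ be any distributions on the words outside pair $i$. Let $\mathbf x$ consist of $s$ independent draws from $(1-\varepsilon)p+\varepsilon\delta_{y_i}$. Let $\mathbf x'$ consist of $s$ independent draws from $(1-\varepsilon)p'+\varepsilon\delta_{y_i'}$.

The bag $\mathbf x$ never contains $y_i'$, and it misses $y_i$ with probability at most $e^{-\lambda}$. Therefore
$$\mathbb E F_i(\mathbf x)\ge\gamma\big(1-(\Gamma+1)e^{-\lambda}\big)=\gamma/2.$$
By symmetry $\mathbb E F_i(\mathbf x')\le-\gamma/2$, so
$$\mathbb E F_i(\mathbf x)-\mathbb E F_i(\mathbf x')\ge\gamma.\tag{2}$$

Let $\nu_j$ and $\nu_j'$ be the laws of $U_{ja}$ for a single draw $a$ in the two bags. The input to hidden unit $j$ is a sum of $s$ independent samples from $\nu_j$ or from $\nu_j'$. Since $F_i$ is a sum over hidden units, the expectations in (2) depend only on these one-dimensional laws.

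**Part 1.** Let $\Psi(a)\in\{0,1\}^{wq}$ record, in one-hot form for each $j$, which value $U_{ja}$ takes. Let $C$ be the convex hull of the vectors $\Psi(a)$ for $a$ outside pair $i$. Consider the compact convex sets
$$(1-\varepsilon)C+\varepsilon\Psi(y_i)\qquad\text{and}\qquad(1-\varepsilon)C+\varepsilon\Psi(y_i').\tag{3}$$
A common point would give $p,p'$ with $\nu_j=\nu_j'$ for all $j$, contradicting (2). Hence some linear functional $g_i$ is strictly larger on the first set than on the second. Writing $D_i=\langle g_i,\Psi(y_i)-\Psi(y_i')\rangle$, this means
$$\varepsilon D_i>(1-\varepsilon)\Big(\max_C g_i-\min_C g_i\Big).\tag{4}$$

In particular $D_i>0$. Define an $N\times N$ matrix by
$$G_{ik}=\langle g_i,\ \Psi(y_k)-\Psi(y_k')\rangle/D_i.\tag{5}$$
Its diagonal entries are one, and its rank is at most $wq$. By (4), its off-diagonal entries have absolute value at most $2\varepsilon$. Since $N^{-1/2}\le2\varepsilon\le1/4$, Alon's theorem gives
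$$wq=\Omega\Big(\frac{s^2\log K}{\lambda^2\log s}\Big).$$
This proves part 1, because $\lambda\le2\log(2\Gamma)$.

**Part 2.** Let $W_1$ denote the Wasserstein distance. For each $j$, couple the $s$ summands independently and optimally. This shows that the expected output of unit $j$ differs between the two bags by at most $sW_1(\nu_j,\nu_j')$. By (2) and Cauchy–Schwarz,
$$\Big(\sum_jW_1(\nu_j,\nu_j')^2\Big)^{1/2}\ge\frac{\gamma}{2s}.\tag{6}$$

Define a probability density on $[-1,1]$ by
$$\rho(t)=\frac1{Z(|t|+w^{-1/2})},\qquad Z=2\log(1+\sqrt w).$$
Work in the direct sum of $w$ copies of $L^2([-1,1],dt/\rho(t))$, and now let $\Psi(a)_j(t)=\mathbb I[t<U_{ja}]$. If $f_j(t)=\nu_j((t,\infty))-\nu_j'((t,\infty))$, then
$$W_1(\nu_j,\nu_j')=\int|f_j|\,dt\le\Big(\int f_j^2\,\frac{dt}{\rho}\Big)^{1/2}.$$

By (6), the sets (3), formed with this $\Psi$, are at distance at least $\gamma/(2s)$. Take $g_i$ to be the unit vector along a shortest segment between them. Then (4) holds with slack at least $\gamma/(2s)$, so $D_i\ge\gamma/(2\lambda)$. The matrix (5) again has unit diagonal and off-diagonal entries bounded by $2\varepsilon$. Consequently
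$$\|G\|_F^2\le N+4\varepsilon^2N^2\le8\varepsilon^2N^2.$$

This matrix need not have low rank, but it is close to one that does. Let $q$ be the least even integer at least $256Z^2\lambda^2/\gamma^2$. Divide $[-1,1]$ into $q$ intervals of equal $\rho$-mass. Round each $U_{ja}$ toward zero to an endpoint, and let $\tilde\Psi$ be the resulting feature map. Then
$$\|\Psi(a)-\tilde\Psi(a)\|^2\le\frac{Z^2}q\sum_j\big(|U_{ja}|+w^{-1/2}\big)^2\le\frac{4Z^2}q.$$

Replace $\Psi$ by $\tilde\Psi$ in the numerator of (5) to obtain a matrix $\tilde G$ of rank at most $wq$. Each entry of $E=G-\tilde G$ has the form $\langle\alpha_i,\beta_k\rangle$, where $\|\alpha_i\|\le2\lambda/\gamma$ and $\|\beta_k\|\le4Z/\sqrt q$. The product of these bounds is at most $1/2$, so the nuclear norm of $E$ is at most $N/2$.

Let $P$ be the orthogonal projection onto the column space of $\tilde G$. Then
$$N=\operatorname{tr}(PG)+\operatorname{tr}((I-P)E)\le\sqrt{wq}\,\|G\|_F+N/2.$$
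Hence $wq\ge1/(32\varepsilon^2)$, which gives $w=\Omega\big(\gamma^2s^2/(\lambda^4Z^2)\big)$. If $w\ge s^2$, the claim is immediate. Otherwise both $Z$ and $\lambda$ are $O(\log(s/\gamma))$, and part 2 follows. $\square$

## B The Ceiling for Random Label Embeddings

We use three standard facts about $\mathbf g\sim N(0,I_d)$.

- For $u>0$, $\Pr[\|\mathbf g\|^2\ge2d+3u]\le e^{-u}$ [13].
- If $M$ vectors $\psi$ are at pairwise distance at least $r$, then $\mathbb E\max_\psi\psi^\top\mathbf g\ge c_1r\sqrt{\log M}$ for an absolute $c_1>0$. This is Sudakov's inequality [14].
- A $\kappa$-Lipschitz function of $\mathbf g$ has variance at most $\kappa^2$. This is the Gaussian Poincaré inequality.

*Proof of Theorem 2.2.* Let $A$ be the first $n=\lceil K^\delta\rceil$ labels. We use only inputs that are $s$-element subsets $S\subseteq A$. The hypotheses give $s^2\le\sqrt n$ and $d\le cs^2\log n$. We take $c\le1$ and $K$ sufficiently large.

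By the first fact and a union bound, with probability $1-o(1)$ every nonempty $T\subseteq A$, of size $k$, satisfies
$$\Big\|\sum_{a\in T}\mathbf v_a\Big\|^2\le k\big(2d+6k\log(en/k)\big).\tag{7}$$
Indeed, the failure probability is at most $\sum_{k=1}^n(en/k)^{-k}=o(1)$. Condition on embeddings of $A$ that satisfy (7).

Fix the shared string and the strings of the words in $A$. This fixes every $\phi(S)$. Put $\mu(S)=\min_{a\in S}\phi(S)^\top\mathbf v_a$. Say that a vector $\mathbf g$ *defeats* the encoder if $\phi(S)^\top\mathbf g\ge\mu(S)$ for some $S$. We claim that a fresh Gaussian vector does so with probability at least $n^{-1/2}$.

Let $t=\sqrt{(\log n)/2}\ge2$. If $\mu(S)\le t\|\phi(S)\|$ for some $S$, the claim follows from $\Pr[N(0,1)\ge t]\ge e^{-t^2}$. Otherwise the vectors $\psi(S)=\phi(S)/\mu(S)$ satisfy
$$\|\psi(S)\|<1/t,\qquad \psi(S)^\top\mathbf v_a\ge1\quad(a\in S).$$
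We show that many of them are far apart.

Let $Q(S)=\{a\in A:\psi(S)^\top\mathbf v_a\ge1/2\}$, and let $k=|Q(S)|$. Summing over $Q(S)$ and applying (7) gives
$$\frac{k\log n}8\le2d+6k\log(en/k).$$
Thus either $k\le32d/\log n\le32\sqrt n$, or $k\le en^{95/96}$. In both cases $k\le n^{0.99}$.

Suppose that $S'$ has fewer than $s/2$ elements in $Q(S)$. Every $a\in S'\setminus Q(S)$ satisfies $(\psi(S')-\psi(S))^\top\mathbf v_a\ge1/2$. Applying (7) to this set gives
$$\|\psi(S')-\psi(S)\|^2\ge r^2:=\frac1{16d/s+24\log(en)}.$$
For fixed $S$, the fraction of sets $S'$ with at least $s/2$ elements in $Q(S)$ is at most $2^sn^{-s/200}\le n^{-s/400}$. Greedy selection therefore finds at least $n^{s/400}$ vectors $\psi(S)$ at pairwise distance at least $r$.

Sudakov's inequality now yields
$$\Big(\mathbb E\max_S\psi(S)^\top\mathbf g\Big)^2\ge\frac{c_1^2r^2s\log n}{400}\ge\frac{c_1^2}{400(16c+48/s)}.$$
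This is at least $4$ if $c$ is small enough and $s_0$ is large enough. The maximum is a $(1/t)$-Lipschitz function of $\mathbf g$, so its variance is at most $1/4$. By Chebyshev's inequality, it is at least one with probability at least $3/4$. This proves the claim.

An encoder with a positive gap is defeated by none of the $K-n$ independent label embeddings outside $A$. There are at most $2^{(n+1)b}$ choices of the strings that we fixed. The probability that any choice survives is therefore at most
$$2^{(n+1)b}\exp\big(-(K-n)/\sqrt n\big)=\exp\big(O(K^{1-\delta})-\Omega(K^{1-\delta/2})\big)=o(1).\qquad\square$$

## C Existence of Narrow Constant-Depth Encoders

Set $R=\lceil s^{1/L}\rceil\ge2$, $B=11Rs$ and $J=4R\lceil\log_2K\rceil$.

**Lemma C.1.** *There are functions $H_1,\dots,H_J:[K]\to\{0,\dots,B-1\}$ with the following property. For every nonempty set $T$ of at most $s$ labels, there is a $j$ such that fewer than $|T|/R$ elements of $T$ share their $H_j$-bucket with another element of $T$.*

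*Proof.* Choose the functions independently and uniformly. Fix $T$ of size $t$, and insert its elements one at a time. Each lands in an occupied bucket with conditional probability at most $1/(11R)$. If at least $t/R$ elements end up sharing a bucket, then at least $t/(2R)$ insertions did so.

By the Chernoff bound, this has probability at most $(2e/11)^{t/(2R)}\le2^{-t/(2R)}$. All $J$ functions fail with probability at most $K^{-2t}$. A union bound over $T$ gives a total failure probability of at most $\sum_{t=1}^sK^{-t}<1$. $\square$

We next list the operations that the network uses. Since $\mathcal X$ is finite, all intermediate values will be integers bounded in absolute value by some $M$. Affine maps need no hidden units. For an integer $z$ and a bit $\beta$,
$$\mathbb I[z\ge1]=[z]_+-[z-1]_+,$$
$$\beta z=[z-M(1-\beta)]_+-[-z-M(1-\beta)]_+.$$
So comparisons, conjunctions of any number of bits, gating and copying each cost $O(1)$ units and layers.

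The base-$R$ digits of an integer $0\le z<R^k$ can be computed in depth $O(k)$ and width $O(R+k)$. The leading digit is $\sum_{r=1}^{R-1}\mathbb I[z\ge rR^{k-1}]$, and we subtract its contribution and repeat.

**Lemma C.2.** *Suppose $B\le R^k$. Given $B$ items, each with an address in $\{0,\dots,B-1\}$ and a bounded payload in $\mathbb Z^m$, a ReLU network of depth $O(k^2)$ and width $O(BR^2(m+k))$ can compute the total payload at every address.*

*Proof.* We implement three standard parallel routines.

**Compaction.** Consider an array of $2BR\le R^{k+2}$ slots, each with an occupancy bit. Empty slots contain zero. We move the items to the front while preserving their order.

The item in slot $i$ must move left by $e_i$, the number of empty slots before it. This is an affine function of the occupancy bits. Compute its digits and attach them to the item. In stage $r=0,\dots,k+1$, move each item left by $R^r$ times digit $r$ of $e_i$.

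No collision occurs. For occupied slots $i<i'$, we have $0\le e_{i'}-e_i\le i'-i-1$. After $r$ stages, the distance between the two items is
$$(i'-i)-\big((e_{i'}\bmod R^r)-(e_i\bmod R^r)\big)\ge(i'-i)-(e_{i'}-e_i)\ge1.$$
Each stage makes $R$ gated copies of each slot and sums the copies at their destinations. Compaction therefore takes depth $O(k)$ and width $O(BR^2(m+k))$.

**Sorting.** To sort $2B$ items with keys below $2B$, process the at most $k+1$ digits from least to most significant. In each pass, make $R$ copies of the array, and keep in copy $r$ only the items whose current digit is $r$. Concatenate the copies and compact. This is a stable radix sort of depth $O(k^2)$.

**Summing.** Add one dummy item with zero payload for each address. Sort by address, placing each dummy after the real items at its address. Compute prefix sums of the payloads, which is a linear map, and attach them to the items. Sort again to bring the dummies to the front in address order. The differences of their consecutive prefix sums are the required totals. $\square$

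*Proof of Theorem 3.1.* By Hoeffding's inequality and a union bound, there are fingerprints $\mathbf f_y\in\{\pm F^{-1/2}\}^F$, with $F=O(L^2\log K)$, such that
$$|\mathbf f_y^\top\mathbf f_{y'}|\le\frac1{3L}\qquad(y\ne y').$$
Let the *record* $\mathbf r_y$ be the bit string listing the signs of $\mathbf f_y$ and the addresses $H_1(y),\dots,H_J(y)$. Distinct labels have distinct records.

**The table.** The coordinates form $J$ hash tables with $B$ buckets each. For every nonzero $W_{ya}$ and every $j$, add $(1,\mathbf r_y,W_{ya})$ to bucket $(j,H_j(y))$ of $\mathbf u_a$. For $W=I$, these entries are binary, which gives item 5.

Let $n_y=\sum_{a:W_{ya}\ne0}x_a$, and let $T=\{y:n_y>0\}$ be the set of touched labels. Bucket $(j,z)$ of $\mathbf U\mathbf x$ contains
$$\sum_{y\in T:\ H_j(y)=z}\big(n_y,\ n_y\mathbf r_y,\ (W\mathbf x)_y\big).\tag{8}$$
Each round preserves this form while shrinking $T$.

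**One round.** A bucket contains exactly one label if and only if its first coordinate is positive and each record coordinate equals either zero or the first coordinate. This holds because the $n_y$ are positive and the records are distinct. We can thus mark all such buckets in constant depth.

Select the first table $j^*$ with the most marked buckets, using $O(J^2)$ comparisons. Gate and sum the tables to obtain $B$ items, equal to the marked buckets of table $j^*$ and to zero elsewhere. Thresholding the record coordinates of a nonzero item recovers its fingerprint and all of its addresses. Comparing its last coordinate with $\theta$ determines whether its label is relevant. Zero items receive address zero.

In round $\ell$, write the fingerprint of each such relevant label $y$ into output position $(\ell,j^*,H_{j^*}(y))$. This only requires gating the bucket in which $y$ was found. All other output positions of that round are zero.

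Then apply Lemma C.2 to the $B$ items once for each table $j$, in parallel, using their $H_j$-addresses. Subtract the results from the tables. This removes the isolated labels from $T$ in (8).

By Lemma C.1, each round replaces a nonempty $T$ by a set of size less than $|T|/R$. Since $R^L\ge s$, the set is empty after $L$ rounds. Every relevant label is touched, because $\theta\ge1$. Each relevant label is therefore written exactly once.

**Scores.** Let $\phi(\mathbf x)$ be the output array multiplied by $\sqrt{LJ}$. Let $\mathbf v_y$ contain $\mathbf f_y/\sqrt{LJ}$ at every position $(\ell,j,H_j(y))$, and zero elsewhere. This gives item 2.

Each round contributes to $\phi(\mathbf x)^\top\mathbf v_y$ either zero or a single term $\mathbf f_{y'}^\top\mathbf f_y$. A term with $y'=y$ occurs once if $y$ is relevant, and never otherwise. The other terms sum to at most $1/3$ in absolute value, which gives item 3. At most $s$ fingerprints are written, all in different positions. Hence $\|\phi(\mathbf x)\|_2\le\sqrt{sLJ}$, which gives item 4.

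**Size.** Since $B\le R^{L+5}$, Lemma C.2 applies with $k=L+5$. The $L$ rounds have total depth $O(L^3)$. Each bucket has $m=O(F+J\log B)=O(R\log^3K)$ coordinates. The tables and routing networks have width
$$O\big(JBR^2(m+k)\big)=O(sR^5\log^4K).$$
The output, which is copied forward between rounds, has $LJBF=O(sR^2\log^5K)$ coordinates. Finally, $R\le2s^{1/L}$, which gives item 1. $\square$
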